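# Gaps and Approximation Error Set the Price of Reward Labels in Contextual Bandits with Finite Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bandit algorithm pays $c$ for each reward it observes, its worst-case regret is of order $c^{1/3}T^{2/3}$. How much can it save by choosing which contexts to label, if it has no model of the rewards? We study this question for $K$ actions, rewards in $[0,1]$ and an arbitrary finite policy class, against an adaptive adversary. We give an algorithm whose regret is controlled by the reward gaps of the individual rounds and by the approximation error of the class. It needs to know neither, and no eluder dimension or disagreement coefficient appears. For example, suppose that $c$ and $K$ are constant and that some policy's action wins by a constant margin on all but $n$ rounds. Then the regret is $\tilde O(\sqrt T+n^{2/3})$, where $\tilde O$ hides logarithms of $T$ and of the class size. For every sequence of gaps in $[0,1/8]$ and every approximation error, we prove a lower bound that matches within $O(\sqrt{\log KT})$ for a worst-case class of size at most $(KT)^d$, $d\ge1$. For i.i.d. data, we give an implementation using an optimization oracle that loses a factor of $O(\log^2T)$.

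## 1 INTRODUCTION

In content moderation, most messages are easy to classify and a few are not, but the true quality of a decision is only revealed by a paid human review. Tucker et al. [2023] study this tradeoff as Bandits with Costly Reward Observations (BwCRO) and show that the worst-case regret is of order $c^{1/3}T^{2/3}$. Their Fixed-N algorithm is general, but it buys the same labels on every instance. Their Worth-it-Width algorithm adapts to the instance, but it has no contexts. They conjecture that much is lost by not labeling in the right states, and they ask for a method that is both adaptive and general. Their own candidate is a heuristic, which they instantiate for linear rewards.

The usual route to selective labeling is to stop asking once all plausible models agree. This requires a class in which disagreement dies out, and with bandit feedback it typically requires a correct reward model as well. In a general policy class, some plausible policy may dispute almost every context.

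We take a different route. Policies vote on each context, and the labeling probability scales with the square root of the dissenting weight. Separately for each level of dissent, the algorithm learns whether to lean toward the majority. Leaning earns extra reward on rounds with a clear best action, and this reward pays for most of the labels bought on those rounds.

We make three contributions. First, we give a BwCRO algorithm for any finite policy class and any adaptive adversary, whose regret adapts to the gaps and the approximation error (Theorems 1 and 2). It is never worse than the $T^{2/3}$ rate, up to logarithms. For constant cost and margin, it matches the worst-case rate with *free* labels even if $T^{3/4}$ rounds are arbitrary. Second, for i.i.d. data we obtain the same bound, up to $O(\log^2T)$, with an optimization oracle (Theorem 3). Third, we show that for gaps up to $1/8$ the bound is minimax optimal within $O(\sqrt{\log KT})$, for each gap sequence and approximation error separately (Theorem 4). The lower bound uses a worst-case class of size at most $(KT)^d$.

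## 2 SETTING DESCRIPTION

### 2.1 SETTING DESCRIPTION

**Contextual BwCRO.** The learner knows the horizon $T$, the label cost $c>0$, and a class $\Pi$ of $N$ policies mapping contexts to $K\ge2$ actions. In round $t$, an adversary that sees the whole past picks a context $x_t$ and mean rewards $\mu_t\in[0,1]^K$. The learner sees $x_t$ and chooses an action $a_t$ and a label decision $l_t\in\{0,1\}$. The reward $r_t\in[0,1]$ has conditional mean $\mu_t(a_t)$, and it is observed only if $l_t=1$. The regret including label costs is

$$\mathrm{cRegret}=\max_{\pi\in\Pi}\sum_{t=1}^T\big(\mu_t(\pi(x_t))-\mu_t(a_t)\big)+c\sum_{t=1}^T l_t .$$

**Gaps and Approximation Error.** Let $\mu_t^*=\max_a\mu_t(a)$. The *gap* $\Delta_t\ge 0$ is the largest entry of $\mu_t$ minus the second largest. Define

$$V=\min_{\pi\in\Pi}\sum_{t=1}^T\big(\mu_t^*-\mu_t(\pi(x_t))\big),\qquad H=\max\Big\{|S|:S\subseteq[T],\ \sum_{t\in S}\Delta_t\le V\Big\}.$$

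Here $V$ is the *approximation error*, and $H$ is the largest number of rounds whose gaps this error could cancel. Our complexity measure is

$$\mathcal R(s)=\sqrt{KTs}+\Psi(s)+(cKsH^2)^{1/3},\qquad \Psi(s)=\inf_{w>0}\Big\{\frac{cKs}{w^2}+\sum_{t=1}^T\frac{w^2}{w+\Delta_t}\Big\},$$

where $s$ will be roughly $\ln N$. The three terms are the worst-case regret with free labels, the price of small gaps, and the price of misspecification.

The quantity $\mathcal R$ can only decrease when gaps grow or $V$ shrinks. For $\lambda\ge1$,

$$\mathcal R(\lambda s)\le\sqrt\lambda\,\mathcal R(s),\qquad \Psi(s)\ge\min\{T/2,\sqrt{cKTs}\}.\tag{1}$$

For the first inequality, replace $w$ by $\lambda^{1/4}w$. For the second, note that each summand is at least $\min\{1,w^2\}/2$.

### 2.2 BACKGROUND AND RELATED WORK

**Costly Observations.** The $T^{2/3}$ rate appears in Seldin et al. [2014], Krueger et al. [2016] and Tucker et al. [2023]. For label-efficient prediction with experts, Cesa-Bianchi et al. [2005] prove a small-loss bound. If the best expert has loss $n$, it gives a cRegret with leading term $(cTn\ln N)^{1/3}$. Balagopalan et al. [2026] study contextual partial monitoring with function approximation, and Brunskill et al. [2026] study active choice of contexts in linear bandits.

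**Selective Sampling.** Dekel et al. [2012] and Sekhari et al. [2023] obtain gap-dependent guarantees under a correct model. The label bounds of Sekhari et al. involve an eluder dimension or a disagreement coefficient, and they show that such a dependence is necessary at their fast regret rates. We avoid it by trading regret against labels. Castro et al. [2023] use the disagreement among exponentially weighted experts to decide when to label. They bound the number of labels when one expert is better than all others in expectation.

**Agnostic Active Learning.** The closest precedent is Hanneke [2025]. For i.i.d. binary classification with best error rate $\beta$ and VC dimension $d$, he shows that the optimal label complexity has leading term $d\beta^2/\epsilon^2$ for every class. Pricing these labels gives $(cd(\beta T)^2)^{1/3}$, which has the form of our third term. The discovery that such a term needs no disagreement coefficient is his. Our result covers adaptive adversaries, bandit feedback, $K$ actions and general gap sequences, and it uses a different method.

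**Borrowed Techniques.** We use exponential weights with a variance bonus [Auer et al., 2002, Beygelzimer et al., 2011]. Auxiliary experts that suppress minority actions appear in Allen-Zhu et al. [2018]. Our oracle-based method follows the variance-control approach of Agarwal et al. [2014] and Huang et al. [2015], with counterfactual counts like those of Xu and Zeevi [2020]. The lower bound uses star-shaped classes, as in Hanneke and Yang [2015] and Foster et al. [2021].

## 3 ALGORITHMS

We first describe how to buy labels given a vote over the actions, and why leaning toward the majority pays for them. We then give a general algorithm and two ways of producing the votes.

Fix $\delta\in(0,1)$ and let $L=\ln(12NT^2/\delta)$. If $36(1+c)KL>T$, our algorithm never labels. Its regret is then at most $T\le9\mathcal R(L)$, by (1). We assume from now on that $36(1+c)KL\le T$.

The algorithm proceeds in *runs*, each with a learning rate $\eta$. Let $\eta_0$ be the largest power of two not exceeding $\sqrt{L/((1+c)KT)}$, so that $\eta_0\ge3L/T$. Every run uses a power of two $\eta\in[1/T,\eta_0]$. Set

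$$w=\sqrt{cK\eta},\qquad A=L/\eta=cKL/w^2 .$$

The choice of $\eta_0$ ensures that

$$K\eta+w^2\le\tfrac16,\qquad K\eta T\le A,\qquad 1/\eta\ge16,\qquad A\ge32.\tag{2}$$

### 3.1 LABELING RULE

In each round, a subroutine called the *committee* sees $x_t$ and returns a *vote* $P_t$, which is a distribution over actions. Let $b_t$ be the action with the largest vote, with ties broken by index. Let $p_t=1-P_t(b_t)$ be the *dissent*. The algorithm will play and label action $a$ with probability

$$q_t(a)=2\eta+\min\Big\{\frac{P_t(a)}4,\ \sqrt{\frac{\eta\min\{P_t(a),p_t\}}{c}}\Big\}.$$

Rewards are estimated relative to $b_t$. Define

$$\hat\mu_t(a)=\frac{r_tl_t\mathbf 1\{a_t=a\}}{q_t(a)},\qquad \hat g_t(a)=\hat\mu_t(a)-\hat\mu_t(b_t),\qquad h_t(a)=\mathbf 1\{a\ne b_t\}\Big(\frac\eta{q_t(a)}+\frac\eta{q_t(b_t)}\Big).$$

Write $\mathbb E_t$ for expectation given the past and $(x_t,\mu_t)$. At most one entry of $\hat\mu_t$ is nonzero, so

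$$\mathbb E_t\hat g_t(a)=g_t(a):=\mu_t(a)-\mu_t(b_t),\qquad |\eta\hat g_t(a)|\le\tfrac12,\qquad \eta\,\mathbb E_t\hat g_t(a)^2\le h_t(a)\le1.\tag{3}$$

Both the variance and the label cost are controlled by the *charge*

$$z_t=w\sqrt{p_t}+w^2+K\eta\le1 .$$

**Lemma 1 (Charge).** *In every round, $\langle P_t,h_t\rangle\le8z_t$ and $c\sum_aq_t(a)\le3z_t$.*

*Proof.* Drop the index $t$. For $a\neq b$ we have $P(a)\le p$, and therefore $\eta P(a)/q(a)\le4\eta+\sqrt{c\eta P(a)}$. By Cauchy–Schwarz, these terms sum to at most $4K\eta+w\sqrt p$. Since $P(b)\ge1/K$, also $\eta p/q(b)\le4K\eta+w\sqrt p$. This proves the first claim. For the second, $\sum_a\min\{P(a),p\}\le2p$, so Cauchy–Schwarz gives $c\sum_aq(a)\le2w^2+w\sqrt{2p}$. $\square$

### 3.2 THE MAJORITY PAYS FOR ITS LABELS

Playing $b_t$ instead of sampling from the vote gains

$$\gamma_t=\mu_t(b_t)-\langle P_t,\mu_t\rangle .$$

If $b_t$ is optimal, then $\gamma_t\ge p_t\Delta_t$. The main part of the charge, net of this gain, is then $w\sqrt{p_t}-p_t\Delta_t\le w^2/(4\Delta_t)$. This is the source of the sum in $\Psi$.

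The difficulty is that the majority may be wrong on many rounds, and the learner cannot tell which ones. A single decision about whether to trust it is too coarse, because errors on closely contested rounds can outweigh many small gains on nearly unanimous rounds. We therefore separate the rounds by their dissent.

**Definition 3.1 (Tiers).** *Let $J=\lceil\log_2T\rceil$. A round is in tier $0$ if $p_t>1/2$. It is in tier $j\in[J]$ if $2^{-j-1}<p_t\le2^{-j}$. The remaining rounds have no tier.*

Within a tier, gains and errors carry almost the same weight. Approximation error can therefore spoil a tier only if it is comparable to the tier's total gap, and such tiers contain few rounds. The next lemma makes this precise. It is deterministic and holds for arbitrary votes. Let

$$\rho_t=\mu_t^*-\langle P_t,\mu_t\rangle,\qquad \Gamma(w)=wH+\sum_{t=1}^T\frac{w^2}{w+\Delta_t}.$$

**Lemma 2 (Tier Lemma).** *Let $I$ be a set of rounds with $\sum_{t\in I}\rho_t\le V+Y$ for some $Y\ge0$. Let $I_j$ be its rounds in tier $j$, and let $G^*=\sum_{j=1}^J\max\{0,\sum_{t\in I_j}\gamma_t\}$. Then for every $\varepsilon\in(0,1/8]$,*

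$$\sum_{t\in I}z_t\le\varepsilon(2G^*+4Y)+\frac{2}{\varepsilon}\Gamma(w)+2A .$$

*Proof.* **One round.** In tier $0$ every action has vote less than $1/2$, so $\rho_t\ge\Delta_t/2$. In tiers $j\ge1$ we claim that

$$\gamma_t\ge p_t(\Delta_t-4\rho_t).\tag{4}$$

If $b_t$ is optimal, then $\gamma_t\ge p_t\Delta_t$. Otherwise, let $u=\mu_t^*-\mu_t(b_t)\ge\Delta_t$. Since $P_t(b_t)\ge1/2$, we have $\rho_t\ge u/2$. Hence $\gamma_t\ge-p_tu\ge p_t(\Delta_t-2u)\ge p_t(\Delta_t-4\rho_t)$.

**Spoiled tiers.** Split each $\rho_t$ proportionally into nonnegative parts $\rho_t'+\rho_t''$ with $\sum_I\rho'_t\le V$ and $\sum_I\rho_t''\le Y$. Call a tier $j\ge0$ *spoiled* if $\sum_{I_j}\Delta_t\le16\sum_{I_j}\rho'_t$.

The spoiled tiers together have total gap at most $16V$. Any $H+1$ rounds have total gap greater than $V$. The spoiled tiers therefore contain fewer than $16(H+1)$ rounds, and they contribute at most $16wH+16$ to $\sum_Iw\sqrt{p_t}$.

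**Unspoiled tiers.** For an unspoiled tier $j\ge1$,

$$4\sum_{I_j}p_t\rho_t'\le2^{-j-2}\sum_{I_j}\Delta_t\le\frac12\sum_{I_j}p_t\Delta_t .$$

Summing (4) and using $p_t\le1/2$ gives $\sum_{I_j}p_t\Delta_t\le2\sum_{I_j}\gamma_t+4\sum_{I_j}\rho_t''$.

If tier $0$ is unspoiled, then $\sum_{I_0}\Delta_t\le2\sum_{I_0}\rho_t\le\frac18\sum_{I_0}\Delta_t+2\sum_{I_0}\rho_t''$. This gives $\sum_{I_0}p_t\Delta_t\le4\sum_{I_0}\rho_t''$.

Thus the sum of $p_t\Delta_t$ over all unspoiled tiers is at most $2G^*+4Y$. On each of their rounds we use

$$w\sqrt{p_t}\le\varepsilon p_t\Delta_t+\frac1\varepsilon\cdot\frac{w^2}{w+\Delta_t}.$$

This follows from the AM–GM inequality if $\Delta_t\ge w$, and from $w\le2w^2/(w+\Delta_t)$ otherwise.

**Conclusion.** Rounds with no tier have $p_t\le1/T$ and $w\sqrt{p_t}\le w^2+p_t$, so they contribute at most $w^2T+1$. Also $w^2T\le2\sum_tw^2/(w+\Delta_t)$. Adding all contributions,

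$$\sum_Iz_t\le\varepsilon(2G^*+4Y)+\Big(\frac1\varepsilon+4\Big)\sum_{t=1}^T\frac{w^2}{w+\Delta_t}+16wH+17+K\eta T .$$

The claim now follows from (2) and $\varepsilon\le1/8$. $\square$

### 3.3 GENERAL ALGORITHM FOR CONTEXTUAL BWCRO

The committee is restarted in each run and receives $\hat g_t$ and $h_t$ after each round. We only require that its regret be proportional to the charges.

**Assumption 3.1 ($\kappa$-Committee).** *There is a known $\kappa\ge40$ such that the following holds in each run, with probability at least $1-\delta/(2T)$ given the history before the run. For every initial segment $I$ of the run and every $\pi\in\Pi$,*

$$\sum_{t\in I}\big(\mu_t(\pi(x_t))-\langle P_t,\mu_t\rangle\big)\le\kappa\Big(A+\sum_{t\in I}z_t\Big).$$

---

**Algorithm 1: Tiered Majority**

Start a run with $\eta=\eta_0$. All sums below are over the current run. Let $e_a$ be the point mass on action $a$. In round $t$:

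1. Get the vote $P_t$ from the committee.
2. If the round is in a tier $j\ge1$, set
$$\lambda_t=\frac12\Big(1+\exp\Big(\frac\eta2\sum_{s<t\text{ in tier }j}\langle P_s,\hat g_s+h_s\rangle\Big)\Big)^{-1}.$$
Otherwise set $\lambda_t=0$. Let $\bar P_t=(1-\lambda_t)P_t+\lambda_te_{b_t}$.
3. Draw $a_t$ from $Q_t=(1-2K\eta)\bar P_t+2\eta\mathbf 1$. Request a label with probability $q_t(a_t)/Q_t(a_t)$.
4. Compute $Z=\sum_{s\le t}z_s$, the estimated gain $\hat G=-\sum_{s\le t}\lambda_s\langle P_s,\hat g_s\rangle$, and $D=2\kappa Z-\hat G$.
5. If $D>129\kappa^2A$ and $\eta\ge2/T$, halve $\eta$ and start a new run.

---

Step 3 is valid because $Q_t(a)\ge P_t(a)/4+2\eta\ge q_t(a)$. The statistic $D$ gives an observable upper bound on the regret of the run, in the spirit of the Max Regret heuristic of Tucker et al. [2023].

The analysis uses two standard tools, proved in Appendix A.1.

**Lemma 3 (Concentration).** *Let $X_t$ be adapted to a filtration, and let $\mathbb E'_t$ be expectation given the preceding $\sigma$-field. Suppose that $\theta,s>0$ and $|\theta X_t|\le1$. With probability at least $1-e^{-s}$, for all $n$,*

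$$\sum_{t\le n}(X_t-\mathbb E'_tX_t)\le\theta\sum_{t\le n}\mathbb E'_tX_t^2+\frac s\theta .$$

*In particular, if $X_t\in[0,1]$, then each of $\sum X_t$ and $\sum\mathbb E'_tX_t$ is at most twice the other plus $4s$. Each of these two bounds holds for all $n$ with probability at least $1-e^{-s}$.*

**Lemma 4 (Exponential Weights).** *Consider $m\le e^L$ experts, where expert $i$ proposes a distribution $\xi^i_t$ before $a_t$ is drawn. Let $\bar\xi_t$ be their average under weights proportional to $\exp(\eta\sum_{s<t}\langle\xi_s^i,\hat g_s+h_s\rangle)$. With probability at least $1-(m+1)e^{-L}$, for every $i$ and every initial segment $I$ of the run,*

$$\sum_{t\in I}\langle\xi^i_t-\bar\xi_t,\mu_t\rangle\le3A+4\sum_{t\in I}\langle\bar\xi_t,h_t\rangle .$$

**Theorem 1 (Regret Rate for Tiered Majority).** *Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 has $\mathrm{cRegret}=O(\kappa^2\mathcal R(L))$, and every run has $A\le4\mathcal R(L)$. The implied constant is absolute, and $\mathcal R$ is evaluated on the realized sequence $(x_t,\mu_t)$.*

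*Proof.* We show that $D$ bounds the regret of a run, and that $D$ can become large only when $A\le 2\mathcal R(L)$.

**The good event.** Fix a run. All sums are over an initial segment $I$ of it. Let $G=\sum\lambda_t\gamma_t$ be the true gain from leaning.

For each $U\subseteq[J]$, consider the expert that proposes $(P_t+e_{b_t})/2$ on rounds whose tier is in $U$, and $P_t$ on the other rounds. Since $\hat g_t(b_t)=h_t(b_t)=0$, the weights of Lemma 4 factor over the tiers, and the average of these $2^J\le2T$ experts is exactly $\bar P_t$. Moreover $\langle\bar P_t,h_t\rangle\le\langle P_t,h_t\rangle\le8z_t$. Taking $U$ to be the set of tiers with positive total gain gives

$$\tfrac12G^*-G\le3A+32Z.\tag{5}$$

Next apply Lemma 3 with $s=L$, together with (2), (3) and Lemma 1. Using $\theta=\eta$ for the first two bounds and the last part of the lemma for the third,

$$|G-\hat G|\le A+8Z,\qquad \sum\big(\langle Q_t,\mu_t\rangle-\mu_t(a_t)\big)\le A+Z,\qquad c\sum l_t\le A+6Z.\tag{6}$$

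These bounds hold for all initial segments, except with probability $(2T+5)e^{-L}\le\delta/(2T)$. There are at most $T$ runs. So with probability at least $1-\delta$, the bounds (5), (6) and Assumption 3.1 hold in every run. We work on this event.

**The statistic bounds the regret.** We have $\langle\bar P_t-Q_t,\mu_t\rangle\le2K\eta\le2z_t$. Hence, for every $\pi\in\Pi$,

$$\sum\big(\mu_t(\pi(x_t))-\mu_t(a_t)+cl_t\big)\le\kappa(A+Z)-G+2Z+(A+Z)+(A+6Z)\le2\kappa A+D.\tag{7}$$

The last step uses $-G\le-\hat G+A+8Z$ and $\kappa\ge40$.

**The statistic stays small.** Apply Assumption 3.1 to the policy that attains $V$. Its shortfall from $\mu_t^*$ is nonnegative in every round, so $\sum\rho_t\le V+\kappa(A+Z)$. By (5) and (6), $G^*\le2\hat G+8A+80Z$. Now apply Lemma 2 with $Y=\kappa(A+Z)$ and $\varepsilon=1/(16\kappa)$, and multiply by $4\kappa$:

$$4\kappa Z\le\hat G+(4+\kappa)A+(40+\kappa)Z+128\kappa^2\Gamma(w)+8\kappa A .$$

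Since $\kappa\ge40$, this gives

$$D\le\kappa^2A+128\kappa^2\Gamma(w).\tag{8}$$

**Restarts.** Suppose that $D>129\kappa^2A$. Then $A<\Gamma(w)$ by (8). Since $\Gamma(w)\le2wT\le T$, we have $\eta>L/T\ge2/T$, so the algorithm does restart. One of the two terms of $\Gamma(w)$ must exceed $A/2$.

- If $A<2wH$, then $A^3<(cKL/w^2)(2wH)^2=4cKLH^2$.
- If $A<2\sum_tw^2/(w+\Delta_t)$, then $A\le2\Psi(L)$. Indeed, in the definition of $\Psi(L)$, the first term is at least $A$ for widths below $w$, and the sum exceeds $A/2$ for widths above $w$.

In both cases $A\le2\mathcal R(L)$, so the next run has $A\le4\mathcal R(L)$. The first run has $A\le2\sqrt{(1+c)KTL}\le2\mathcal R(L)$, by (1).

**Conclusion.** One round increases $D$ by at most $2\kappa+1/(4\eta)\le\kappa^2A$. Every run therefore ends with $D\le130\kappa^2A$, and by (7) it costs at most $131\kappa^2A$. Since $A$ doubles from run to run, the total is at most $1048\kappa^2\mathcal R(L)$. $\square$

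### 3.4 TWO COMMITTEES

For adversarial data, we run exponential weights over the policies.

**Theorem 2 (Adversarial Data).** *For any finite class $\Pi$ and any adaptive adversary, Algorithm 1 with the exponential weights committee has*

$$\mathrm{cRegret}=O\Big(\sqrt{KTL}+\inf_{w>0}\Big\{\frac{cKL}{w^2}+\sum_{t=1}^T\frac{w^2}{w+\Delta_t}\Big\}+(cKLH^2)^{1/3}\Big)$$

*with probability at least $1-\delta$. It uses no knowledge of the gaps, $V$ or $H$.*

*Proof.* Let $P_t$ be the average in Lemma 4 for the $N$ experts $\xi_t^\pi=e_{\pi(x_t)}$. By Lemmas 1 and 4, the regret of the vote is at most $3A+32Z$, except with probability $(N+1)e^{-L}\le\delta/(2T)$. Assumption 3.1 holds with $\kappa=40$, and Theorem 1 applies. $\square$

This committee enumerates $\Pi$. For i.i.d. data it is enough to have an *optimization oracle*, which takes contexts $x_i$ and vectors $y_i\in\mathbb R^K$ and returns a policy maximizing $\sum_iy_i(\pi(x_i))$. The next committee uses the oracle to recruit members that either score well or choose actions with few votes so far.

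---

**Algorithm 2: Greedy Committee**

Let $M=1/\eta$, $B=6144$ and $f(i)=\frac1{i+1}+\sqrt{\frac c{i+1}}$. Divide the run into epochs of lengths $1,2,4,\dots$. In each epoch, $P_t$ is the empirical distribution of the actions chosen at $x_t$ by a list of $M$ policies. The first list is arbitrary.

After each epoch, build a new list. For $k=0,\dots,M-1$, let $n_k(a|x)$ count the policies among $\pi_1,\dots,\pi_k$ that choose $a$ at $x$, and take

$$\pi_{k+1}\in\arg\max_{\pi\in\Pi}\sum_{t\in\text{epoch}}\Big[\hat g_t(\pi(x_t))+Bf\big(n_k(\pi(x_t)|x_t)\big)\Big].$$

---

**Theorem 3 (Oracle Efficiency).** *Suppose that $\Pi$ is finite and the pairs $(x_t,\mu_t)$ are i.i.d. from an unknown distribution. Then Algorithm 2 satisfies Assumption 3.1 with $\kappa=O(\log T)$. With probability at least $1-\delta$, Algorithm 1 with this committee has $\mathrm{cRegret}=O(\mathcal R(L)\log^2T)$ and makes $O(\mathcal R(L)\log T/L)$ oracle calls. Its remaining work is polynomial in $T$ and $K$, counting a policy evaluation as one step.*

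The proof is in Appendix A.2.

## 4 LOWER BOUND

We now show that each term of $\mathcal R$ is needed, even if the learner is told the bounds on the gaps and the approximation error in advance.

**Theorem 4.** *For all integers $K\ge2$ and $T,d\ge1$, there is a class of at most $(KT)^d$ policies with the following property. Fix any $c>0$, $V\ge0$ and $\Delta_1,\dots,\Delta_T\in[0,1/8]$, and compute $H$ and $\mathcal R$ from these numbers. Every algorithm has*

$$\mathbb E[\mathrm{cRegret}]=\Omega\big(\min\{T,\mathcal R(d)\}\big)$$

*in some oblivious environment with Bernoulli rewards, whose gap in each round $t$ is at least $\Delta_t$ and whose approximation error is at most $V$. The implied constant is absolute.*

To compare the bounds, note that never labeling has regret at most $T$, so by (1) we may assume $c\le T$. Theorem 2 with $\delta=1/((1+c)T)$ then gives expected regret $O(\mathcal R(d\ln KT))$ in all these environments. By (1), the two theorems determine the minimax regret within a factor of $O(\sqrt{\ln KT})$.

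The idea is to hide a better action in one of many groups of rounds. The learner must either pay to check every group or risk missing it.

The contexts are $\perp$ and the pairs $(i,j)\in[d]\times[T]$. A policy plays action $1$ everywhere, except that for each $i$ it may play another action at one context $(i,j)$. There are $(1+T(K-1))^d\le(KT)^d$ such policies.

A *layout* consists of at most $d$ disjoint time intervals, called *blocks*. Each block contains one or more disjoint sets of rounds, called *cells*, and each cell $S$ has a scale $\sigma_S\in(0,1/4]$. The $j$th cell of block $i$ shows context $(i,j)$. In cell $S$, action $1$ has mean $1/2$ and the other actions have mean $1/2-\sigma_S$. Rounds outside the cells show $\perp$ and have means $(1,0,\dots,0)$.

A *planting* chooses at most one pair $(S,a)$ with $a\ne1$ in each block, and raises the mean of $a$ in $S$ to $1/2+\sigma_S$. Under any planting, the gap in cell $S$ is $\sigma_S$, and some policy is optimal in every round.

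**Lemma 5 (Search Bound).** *For every layout and algorithm, some planting has*

$$\mathbb E[\mathrm{cRegret}]\ge\frac1{64}\sum_{\text{blocks}}\min\Big\{\min_S|S|\sigma_S,\ \sum_S\frac{K(c+\sigma_S)}{\sigma_S^2}\Big\},$$

*where $S$ ranges over the cells of the block.*

*Proof.* The regret in each round is nonnegative, and the regret in a block does not depend on later plantings. We may therefore choose the plantings one block at a time.

Let $n_{S,a}$ be the expected number of labels of action $a$ in cell $S$ when nothing is planted in the current block. Each such label with $a\neq1$ costs $c+\sigma_S$. If $n_{S,a}\ge1/(32\sigma_S^2)$ for all $S$ and all $a\ne1$, then planting nothing gives the second term, since $K-1\ge K/2$.

Otherwise, choose a pair $(S,a)$ that violates this inequality. The KL divergence between Bernoulli distributions with means $1/2-\sigma$ and $1/2+\sigma$ is at most $16\sigma^2$ for $\sigma\le1/4$. By the chain rule and Pinsker's inequality, planting $(S,a)$ changes the law of the learner's history through this block by at most $1/2$ in total variation.

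Let $\phi$ be the fraction of rounds of $S$ in which $a$ is played. The regret in the block is at least $|S|\sigma_S\phi$ without the plant, and at least $|S|\sigma_S(1-\phi)$ with it. The two expected regrets sum to at least $|S|\sigma_S/2$, which gives the first term. $\square$

*Proof of Theorem 4.* Let $\mathsf M$ be the minimax expected regret over the permitted environments. We write $\gtrsim$ to hide absolute constants.

**The base rate.** Let $R_0=\sqrt{(1+c)KTd}$, and give every cell the scale $1/8$. If $R_0\ge T$, use $d'=\min\{d,T\}$ blocks, each with one cell of length $\lfloor T/d'\rfloor$. Lemma 5 gives $\mathsf M\gtrsim T$, which proves the theorem in this case.

Assume now that $R_0<T$, so that $d\le R_0$. Use $d$ blocks, each with $m=\lceil T/R_0\rceil$ cells of length $\lfloor T/(dm)\rfloor\ge1$. Lemma 5 gives

$$\mathsf M\gtrsim\min\{T/m,\ dmK(1+c)\}\gtrsim R_0 .$$

**Small gaps.** Let $w$ be the unique solution of

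$$\frac{cKd}{w^2}=\sum_t\frac{w^2}{w+\Delta_t},$$

and call the common value $R_1$. Then $\Psi(d)\le2R_1$, and we claim that $\mathsf M\gtrsim R_1$.

If $w>1/8$, then $R_1^2\le(cKd/w^2)\,Tw\le8R_0^2$. If $R_1<24d$, then $R_1\le24R_0$. In both cases the base rate suffices, so assume $w\le1/8$ and $R_1\ge24d$.

Each summand above is at most $w\le R_1/(2d)$. We can therefore form $d$ consecutive blocks, each with total weight at least $R_1/(2d)$. Let $\sigma_t$ be the least element of $\{w,2w,4w,\dots\}$ that is at least $\Delta_t$. Then $\sigma_t\le1/4$ and $\sigma_t\le2(w+\Delta_t)$.

Within each block, group the rounds of scale $\sigma$ into cells of length $\lceil R_1/(24d\sigma)\rceil$, and discard the remainder. The product of length and scale lies in $[R_1/(24d),R_1/(12d)]$. At most one incomplete cell is discarded per scale, so in each block

$$\sum_S\frac{cK}{\sigma_S^2}\ge\sum_{t\in\text{block}}\frac{12cKd}{R_1\sigma_t}-\sum_{i\ge0}\frac{cK}{4^iw^2}\ge6\sum_{t\in\text{block}}\frac{w^2}{w+\Delta_t}-\frac{4R_1}{3d}\ge\frac{R_1}d .$$

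Lemma 5 gives $\mathsf M\gtrsim R_1$.

**Misspecification.** Assume $H\ge1$ and let $\sigma=(cKd/H)^{1/3}$. It remains to show $\mathsf M\gtrsim R_2$, where

$$R_2=(cKdH^2)^{1/3}=H\sigma=cKd/\sigma^2 .$$

Three cases are already covered.

- If $\sigma>1/16$, then $R_2^2=cKdH/\sigma\le16R_0^2$.
- If $\sigma\le1/16$ and $H<4d$, then $R_2\le d\le R_0$.
- If $H\sigma\ge V$, then Jensen's inequality on the $H$ smallest gaps gives $\sum_t\sigma^2/(\sigma+\Delta_t)\ge R_2/2$. So $R_1\ge R_2/2$ when $w\ge\sigma$, while $R_1=cKd/w^2\ge R_2$ when $w\le\sigma$.

In the remaining case, $\sigma\le1/16$, $H\ge4d$ and $H\sigma<V$. Take the $\lfloor H/4\rfloor$ rounds with the smallest gaps, whose total gap is at most $V/4$. From them, form $d$ consecutive blocks, each with one cell of scale $\sigma$ and length at least $H/(16d)$. Lemma 5 gives a planting with expected regret $\gtrsim R_2$. Let $\bar\mu_t$ be its means and $\bar\pi$ its optimal policy.

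These means may have gaps that are too small, so we perturb them. For each round in a cell, draw an action $k_t$ uniformly and independently, and set

$$\mu_t=\bar\mu_t+(\Delta_t+2\sigma)\Big(e_{k_t}-\frac1K\mathbf 1\Big)\in[0,1]^K .$$

The entries of $\bar\mu_t$ differ by at most $2\sigma$, so the new gap is at least $\Delta_t$. The policy $\bar\pi$ loses at most $\Delta_t+2\sigma$ in such a round, so the approximation error is at most $V/4+H\sigma/2\le V$. Every realization of $(k_t)$ is therefore permitted.

After averaging over $(k_t)$, the rewards are Bernoulli with means $\bar\mu_t$. Thus the law of the learner's observations and its expected regret against $\bar\pi$ are unchanged. Some realization has expected regret $\gtrsim R_2$.

**Conclusion.** We have $\mathcal R(d)\le R_0+2R_1+R_2$, and $\mathsf M$ is at least a constant times each term. $\square$

## 5 EXAMPLES

**Worst Case.** We always have $H\le T$ and $\Psi(L)\le2(cKLT^2)^{1/3}$. Theorem 2 therefore recovers the rate $\sqrt{KTL}+(cKL)^{1/3}T^{2/3}$. The width $(cKL/T)^{1/3}$ that gives this bound plays the role of the worth-it-width of Tucker et al. [2023].

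**Few Hard Rounds.** Suppose that on all but $n$ rounds, some fixed policy chooses an action that beats every other action by at least $\Delta$. Nothing is assumed about the $n$ exceptions. Then $V\le n$ and $H\le2n/\Delta$, so with probability at least $1-\delta$,

$$\mathrm{cRegret}=O\Big(\sqrt{(1+c/\Delta)KTL}+(cKL)^{1/3}(n/\Delta)^{2/3}\Big).$$

The exponent $2/3$ applies to the number of hard rounds in place of the horizon. For constant $c$ and $\Delta$ and $n\le T^{3/4}$, this is $O(\sqrt{KTL})$, the worst-case rate with free labels.

Binary prediction with an arbitrary label sequence is the case $K=2$, $\Delta=1$, where $n$ is the number of mistakes of the best policy. The leading term $(cLn^2)^{1/3}$ then replaces the term $(cLTn)^{1/3}$ obtained from Cesa-Bianchi et al. [2005].

**Soft Margins.** Suppose that $V=0$ and that, for a fixed $\alpha\in(0,1)$ and every $u\ge0$, at most $Tu^\alpha$ rounds have gap at most $u$. Then $H=0$, and a dyadic sum gives $\sum_tw^2/(w+\Delta_t)=O_\alpha(Tw^{1+\alpha})$. Without knowing $\alpha$, the algorithm has regret

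$$O_\alpha\Big(\sqrt{KTL}+(cKL)^{\frac{1+\alpha}{3+\alpha}}\,T^{\frac2{3+\alpha}}\Big).$$

**Labeling Must Depend on the Context.** Let $c=1$ and $K=N=2$. Each round is independently *disputed* with probability $\beta=T^{-1/4}$. On disputed rounds the two policies disagree, and the means are $(1/2,1/2\pm\sigma)$, with $\sigma=T^{-1/6}/4$ and an unknown fixed sign. On the other rounds both policies choose action $1$, and the means are $(1,0)$. By the second example, Algorithm 1 has regret $\tilde O(\sqrt T)$.

Now consider any algorithm that chooses $l_t$ before seeing $x_t$. Each label contributes at most $16\beta\sigma^2$ in expectation to the KL divergence between the two signs. Either the algorithm buys $1/(32\beta\sigma^2)=T^{7/12}/2$ labels in expectation under the negative sign, or the two laws are within $1/2$ in total variation. In the second case, the two expected regrets sum to at least $T\beta\sigma/2=T^{7/12}/8$. Its worst-case regret is therefore $\Omega(T^{7/12})$, a polynomial loss of the kind conjectured by Tucker et al. [2023].

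## 6 CONCLUSIONS

Tiered Majority is both general and adaptive. It works for any finite policy class against an adaptive adversary, and it has an oracle-efficient version for i.i.d. data. For gaps up to $1/8$ and a worst-case class of size at most $(KT)^d$, its dependence on the gap sequence and the approximation error is optimal within $O(\sqrt{\log KT})$. Particular classes can be easier than this minimax bound. Our constants are large, and we have not tested the algorithms empirically.

## A APPENDIX

### A.1 PROOFS OF LEMMAS 3 AND 4

We use $e^u\le1+u+u^2$ for $u\le1$. We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^s$ with probability at most $e^{-s}$.

*Proof of Lemma 3.* We have $\mathbb E'_te^{\theta X_t}\le\exp(\theta\mathbb E'_tX_t+\theta^2\mathbb E'_tX_t^2)$. Apply Ville's inequality to the product of the ratios of $e^{\theta X_t}$ to this bound. For the last claim, take $\theta=1/2$, apply the result to $\pm X_t$, and use $X_t^2\le X_t$. $\square$

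*Proof of Lemma 4.* Let $u_t^i=\eta\langle\xi^i_t,\hat g_t+h_t\rangle$ and $W_t=\frac1m\sum_i\exp(\sum_{s\le t}u_s^i)$. By (3) and Jensen's inequality,

$$u_t^i\le1,\qquad \mathbb E_tu_t^i=\eta\langle\xi_t^i,g_t+h_t\rangle,\qquad \mathbb E_t(u_t^i)^2\le(2\eta+2\eta^2)\langle\xi^i_t,h_t\rangle\le3\eta\langle\xi^i_t,h_t\rangle .$$

Averaging over the experts gives $\mathbb E_t[W_t/W_{t-1}]\le\exp(\eta\langle\bar\xi_t,g_t+4h_t\rangle)$. By Ville's inequality, except with probability $e^{-L}$, for all $i$ and $t$,

$$\sum_{s\le t}u_s^i-\ln m\le\ln W_t\le\eta\sum_{s\le t}\langle\bar\xi_s,g_s+4h_s\rangle+L .$$

For each $i$, Lemma 3 applied to $-\langle\xi_s^i,\hat g_s\rangle$ with $\theta=\eta$ gives $\eta\sum_{s\le t}\langle\xi^i_s,g_s\rangle\le\sum_{s\le t}u_s^i+L$ for all $t$, except with probability $e^{-L}$. Combine the two bounds, and note that $\langle\xi^i_s-\bar\xi_s,g_s\rangle=\langle\xi^i_s-\bar\xi_s,\mu_s\rangle$. $\square$

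### A.2 PROOF OF THEOREM 3

We first show that the greedy list has a high estimated reward and gives low variance to every good policy. We then propagate this from one epoch to the next. Throughout, $C$ denotes an absolute constant that may change from line to line.

Fix a run. It begins at a stopping time, so the subsequent pairs $(x_t,\mu_t)$ are still i.i.d. The quantities $b_t$, $q_t$, $h_t$ and $z_t$ depend only on the vote. For a list $P\in\Pi^M$ we may therefore write $h_P(x,a)$ and $z_P(x)$.

Let $\hat{\mathbb E}$ denote the average over the contexts of a completed epoch, and let $\hat R(\pi)$ be the average of $\hat g_t(\pi(x_t))$ over that epoch. Functions of policies are extended to lists by averaging.

**The greedy list.** We claim that the new list $P$ satisfies, for every $\pi\in\Pi$,

$$\hat R(\pi)+32\,\hat{\mathbb E}\,h_P(x,\pi(x))\le\hat R(P)+B\big(K\eta(1+\ln T)+2\,\hat{\mathbb E}\,z_P(x)\big).\tag{9}$$

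Fix $x$, and suppress it in the notation. Let $n(a)$ be the final number of votes for $a$, and let $b$ be the action with the largest vote. For $a\ne b$, we have $n(a)\le M/2$ and $q(b)\ge q(a)$. Hence

$$h_P(a)\le\frac{2}{2+\min\{n(a)/4,\sqrt{n(a)/c}\}}\le8f(n(a)).$$

Since $f$ is decreasing, $f(n_k(a))-f(k)\ge0$ for all $k$ and $a$. For $a\ne b$ and $k\ge3M/4$, the bound $M\ge16$ gives $(k+1)/(n(a)+1)\ge13/9$. Therefore $f(k)\le\frac56f(n(a))$, while $f(n_k(a))\ge f(n(a))$. There are $M/4$ such indices $k$, so for every action $a$,

$$\frac1M\sum_{k=0}^{M-1}\big[f(n_k(a))-f(k)\big]\ge\frac{h_P(a)}{192}.\tag{10}$$

Next let $F(n)=\sum_{i<n}f(i)$. For $n\le M\le T$, we have $F(n)\le1+\ln T+2\sqrt{cn}$. The bonuses collected by the members satisfy

$$\frac1M\sum_{k=0}^{M-1}\big[f(n_k(\pi_{k+1}(x)))-f(k)\big]=\frac{\sum_aF(n(a))-F(M)}M\le\frac1M\sum_{a\ne b}F(n(a))\le K\eta(1+\ln T)+2z_P .\tag{11}$$

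The last step uses $M=1/\eta$ and Cauchy–Schwarz.

Now compare $\pi_{k+1}$ with $\pi$ in the objective of Algorithm 2, divided by the epoch length. Subtract $Bf(k)$ from both sides and average over $k$. Since $B=192\cdot32$, inequalities (10) and (11) give (9).

**Concentration.** Let $\mathbb E$ average over a fresh pair $(x,\mu)$. Let $R(\pi)=\mathbb E\mu(\pi(x))$ and $\mathrm{Reg}(\pi)=\max_{\pi'\in\Pi}R(\pi')-R(\pi)$. Epoch $m$ has length $T_m=2^{m-1}$ and list $P^m$. Define

$$\bar h_m(\pi)=\mathbb E\,h_{P^m}(x,\pi(x)),\qquad \bar z_m=\mathbb E\,z_{P^m}(x).$$

From here on, Lemma 3 is applied conditionally on the history *before* $(x_t,\mu_t)$ is drawn.

Apply it to $\pm\hat g_t(\pi(x_t))$ with $\theta=\eta$ and $s=L$. For each completed epoch $m$ and every $\pi$,

$$|\hat R_m(\pi)-R(\pi)+\beta_m|\le\mathrm{err}_m(\pi):=\bar h_m(\pi)+A/T_m,\tag{12}$$

where $\beta_m$ is the expected reward of the action with the largest vote under $P^m$. It does not depend on $\pi$.

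Next apply the last part of Lemma 3 with $s=(M+1)L$, and take a union bound over all $N^M$ lists $P$ and all $\pi$. In each completed epoch $m$,

$$\mathbb E\,h_P(x,\pi(x))\le2\,\hat{\mathbb E}\,h_P(x,\pi(x))+\frac{5A}{T_m},\qquad \hat{\mathbb E}\,z_P\le2\,\mathbb E\,z_P+\frac{5A}{T_m}.\tag{13}$$

Finally, let $m(t)$ be the epoch of round $t$. For every initial segment $I$ of the run and every $\pi$, Lemma 3 and $\eta T\le A$ give

$$\sum_I\bar z_{m(t)}\le2\sum_Iz_t+4L,\qquad \sum_I\big(\mu_t(\pi(x_t))-\langle P_t,\mu_t\rangle\big)\le\sum_I\mathrm{Reg}(P^{m(t)})+2A.\tag{14}$$

The bounds (12) and (13) fail with probability at most $4Ne^{-L}$ per epoch, and (14) fails with probability at most $2Ne^{-L}$. The total is at most $6NTe^{-L}=\delta/(2T)$. We assume from now on that all of them hold.

**Recursion.** Define

$$\epsilon_m=\max_{\pi\in\Pi}\big[\mathrm{err}_m(\pi)-\tfrac14\mathrm{Reg}(\pi)\big]\ge0,\qquad \zeta_{m+1}=C\big(\bar z_{m+1}+K\eta\ln T+A/T_m\big).$$

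For a large enough $C$, inequalities (9) and (13) give $16\bar h_{m+1}(\pi)\le\hat R_m(P^{m+1})-\hat R_m(\pi)+\zeta_{m+1}$. Applying (12) to $\pi$ and to the members of $P^{m+1}$,

$$16\,\bar h_{m+1}(\pi)\le\tfrac54\mathrm{Reg}(\pi)-\tfrac34\mathrm{Reg}(P^{m+1})+2\epsilon_m+\zeta_{m+1}.$$

Taking $\pi$ with $\mathrm{Reg}(\pi)=0$ gives

$$\mathrm{Reg}(P^{m+1})\le\tfrac43(2\epsilon_m+\zeta_{m+1}).\tag{15}$$

Dropping the negative term instead, and using $T_{m+1}=2T_m$, gives

$$T_{m+1}\epsilon_{m+1}\le\tfrac14T_m\epsilon_m+\tfrac1{16}T_{m+1}\zeta_{m+1}+A,\qquad T_1\epsilon_1\le1+A.\tag{16}$$

**Conclusion.** Fix an initial segment $I$ of the run. It meets $O(\log T)$ epochs, and $K\eta T\le A$. Set $\zeta_1=0$. Then

$$\sum_I\zeta_{m(t)}\le C\Big(\sum_I\bar z_{m(t)}+A\ln T\Big).$$

Summing (16) bounds $\sum_mT_m\epsilon_m$, taken over the epochs completed within $I$, by an expression of the same form. Epoch $m+1$ has at most $2T_m$ rounds, and $\mathrm{Reg}(P^1)\le1$. So (15) gives

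$$\sum_I\mathrm{Reg}(P^{m(t)})\le C\Big(\sum_I\bar z_{m(t)}+A\ln T\Big).$$

Together with (14), this is Assumption 3.1 with $\kappa=C\ln T$. Theorem 1 gives the regret bound.

Each run makes $O(M\log T)$ oracle calls, and $M=A/L$ doubles between runs. By Theorem 1, the last run has $M\le4\mathcal R(L)/L$, which gives the bound on oracle calls. Since $M\le T$, the remaining work is polynomial in $T$ and $K$. $\square$
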